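# Order-Optimal Online Demand Response on Every Radial or Homogeneously Meshed AC Network under a No-Bottleneck Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator must accept or reject inelastic demands as they arrive, so that the AC power flow equations keep a solution within the voltage, line and generation limits. This paper determines the best competitive ratio for this task, network by network. We consider single-source networks without shunts in which lines on a common cycle have the same impedance angle and only bridges carry ratings. Radial networks with arbitrary line ratings are included. Demands are assumed to make a uniformly acute angle with all impedances, to arrive in order of start time, and to be at most half the load that the weakest bus can safely host.

To each network we attach a number $W$, computable by linear programming. A randomized posted-price algorithm earns an $\Omega(1/W)$ fraction of the offline optimum. When the generation capacity is constant, no online algorithm guarantees more than an $O(1/W)$ fraction on the same network. The hidden constants depend only on the angle bound and the voltage tolerance. The number $W$ is at most logarithmic in the spreads of utility rates, durations and impedances to the source, however many buses there are. We also show that neither condition on cycles can be dropped.

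**Keywords:** demand response, inelastic demands, AC power flow, voltage constraints, competitive online algorithm, maximum principle.

## I. Introduction

A load-serving entity (LSE) that commits to a demand gives up capacity that a later customer may value more. In a distribution network this capacity is not a single number. A load lowers the voltage throughout its feeder, by an amount that depends on its location and, nonlinearly, on the other loads.

Karapetyan, Khonji, Chau and Elbassioni [1] gave a logarithmically competitive algorithm for inelastic demands under one apparent power constraint, and adapted it to the voltage constraint of a lossless path. They left radial networks and a distributed implementation for future work, and remarked that no lower bound was known. Their reduction uses the fact that a path has one binding voltage constraint. A branching network has many, and one customer can appear in all of them.

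This paper asks how much an operator of a *given* network must lose by deciding online. The answer is a network invariant $W$. Under the assumptions of Section III-D, we prove the following for the exact AC equations.

- Under a no-bottleneck assumption, and with arrivals in order of start time, a randomized algorithm has competitive ratio $\Omega(1/W)$ (Theorem 1). Customers only answer a price quote and need not disclose their utilities.
- If each demand uses at most a $1/(20W)$ share of every limit, a deterministic algorithm has ratio $\Omega(1/W)$ in any arrival order (Theorem 2).
- On each such network with constant generation capacity, every randomized online algorithm has ratio $O(1/W)$ (Theorem 3).
- We have $\ln M\le W\le 1+\ln(\kappa M)$, where $M$ measures the spread of utility rates and durations, and $\kappa$ the spread of impedances to the source. For voltage-limited radial networks $W$ has a closed form (Proposition 1).

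Theorem 4 shows that the result fails for general meshes. Arbitrarily small differences between impedance angles can make the ratio exponentially small in the number of buses.

The number $W$ is the loss that an adversary can force by attacking a single constraint. Our main finding is that on these networks no attack does more than a constant factor better. This is false for general packing problems. The proof uses a locational price built from the Green function of the network. It also uses a rounding scheme that protects only the buses of sampled customers, and lets the maximum principle protect the rest.

## II. Related Work

### A. Online Algorithms

Exponential prices for admission control are due to Awerbuch, Azar and Plotkin [3]. Buchbinder and Naor [4] developed them into a schema for fractional packing. Its loss includes the logarithm of the number of constraints, which is unavoidable in general even with 0/1 coefficients. For knapsacks with departures and small items, Sun et al. [6] obtained the optimal logarithmic dependence on values and durations.

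Our impossibility proof applies the one-way trading argument [5] to one constraint of the network. Our price for nested line limits resembles the water levels of [7]. Sampling followed by correction [8], and grouping demands by size [9], are standard for unsplittable flow. The new ingredients here are the voltage price, its network-by-network analysis, and the correction rule.

### B. AC Electric Power Allocation

Offline allocation of inelastic demands on radial networks is studied in [10]. There is an approximation scheme for a fixed number of buses [11] and a quasi-polynomial scheme for paths [12]. The follow-up [2] to [1] derives a competitive guarantee within an AC optimal power flow model. Only its summary was available to us, so we make no quantitative comparison. We know of no earlier result that matches upper and lower bounds on each network.

Our comparison between AC and linear constraints adapts two known arguments: the fixed-point method of [13], [14], and the fact that ignoring losses overestimates voltages on trees [15]. The domination principle [16] and Kato's inequality [17] are classical. The definition of $W$ is analogous to the sum in Wiener's test [18]. Theorem 4 uses Epstein's observation that passive networks without resonance can have voltage gain above one [19].

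## III. Model and Problem Formulation

### A. Network and Customer Model

The network is a connected graph on buses $\{0,1,\dots,d\}$. Bus $0$ is the source and has voltage $V_0=1$. Line $e$ has an impedance $z_e\ne0$ with nonnegative real and imaginary parts. There are no shunts. Lines may have current ratings $C_e>0$. The generation capacity in slot $t$ of a finite horizon is $C_t\in(0,\infty]$. All these data are known in advance.

Customers $k=1,2,\dots$ arrive one at a time. Customer $k$ requests complex power $S_k$ at a bus $\ell(k)\neq0$ throughout an interval $T_k$ of slots, and has utility $u_k$. Write $s_k=|S_k|>0$ and $t_k=\min T_k$. The customer is *active* at the slots of $T_k$. The LSE accepts or rejects the request at once and irrevocably.

### B. Optimization under AC Constraints

Fix a voltage tolerance $\delta\in(0,1)$. A set $X$ of customers is *feasible* if, in every slot $t$, there are voltages $V_i$ and currents $I_{ij}=(V_i-V_j)/z_{ij}$ with

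$$V_i\sum_{j\sim i}\overline{I_{ji}}=\sum_{k\in X:\ \ell(k)=i,\ t\in T_k}S_k\qquad(i\ne0),$$

$$1-\delta\le|V_i|\le1+\delta,\qquad |I_e|\le C_e,\qquad\Big|\sum_{j\sim0}I_{0j}\Big|\le C_t .$$

The last constraint limits the apparent power generated, including losses. The goal is to maximize $u(X)=\sum_{k\in X}u_k$ over feasible sets. Let $\mathrm{OPT}$ be the offline optimum.

### C. Safe Loads

Put $D=\delta(1-\delta)$ and give line $e$ the conductance $w_e=D/|z_e|$. Let $L$ be the resulting Laplacian with the row and column of bus $0$ removed. Its inverse $G=L^{-1}$ is the Green function. It is symmetric, and $0\le G_{ij}\le G_{jj}$.

Each rated bridge $e$ defines a *line cut* $F$, the set of buses that $e$ separates from the source. Its capacity is $c_{F,t}=c_F=(1-\delta)C_e$. The *generation cut* is $F=\{1,\dots,d\}$, with capacity $c_{F,t}=(1-\delta)C_t$. Any two cuts are nested or disjoint. Writing $p(F)=\sum_{j\in F}p_j$, the *safe* loads in slot $t$ are

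$$\mathcal P_t=\{p\in\mathbb R_{\ge0}^d:\ Gp\le1,\ \ p(F)\le c_{F,t}\text{ for all cuts }F\}.$$

The *usage* of customer $k$ is the largest share of one of these constraints that it takes alone:

$$\beta_k=s_k\max\Big\{G_{\ell(k)\ell(k)},\ \max_{F\ni\ell(k),\,t\in T_k}1/c_{F,t}\Big\}.$$

The largest load that is safe at every bus and in every slot is

$$s^*=\min\Big\{\min_i1/G_{ii},\ \min_{F,t}c_{F,t}\Big\}.$$

### D. Competitive Ratio

An online algorithm must output a feasible set on every input. As in [1], its competitive ratio $\mathtt{CR}$ is the infimum of its expected utility divided by $\mathrm{OPT}$. The input is fixed before any coins are tossed. The infimum is taken with the network held fixed.

Except in Theorem 4, we assume the following.

1. Lines on a common cycle have the same impedance angle, and only bridges are rated. On a radial network this is no restriction.
2. There is $\varphi<\pi/2$ with $|\arg S_k-\arg z_e|\le\varphi$ for all $k$ and $e$. Put $\gamma=1/((1-\delta)\cos\varphi)$.
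3. There are known bounds $\rho^{\min}\le u_k/(s_k|T_k|)\le\rho^{\max}$ and $|T_k|\le T_{\max}$, with $T_{\max}$ at most the length of the horizon. We normalize $\rho^{\min}=1$ and put $M=2T_{\max}\rho^{\max}\ge2$.

The *no-bottleneck assumption* (NBA) in this paper is $s_k\le s^*/2$ for all $k$. It implies $\beta_k\le1/2$. On a single link it is stricter than the assumption of [1], which allows a demand to fill the link.

## IV. Competitive Online Algorithm

### A. The Network Invariant

Let $\mathcal P$ be the set $\mathcal P_t$ for a slot with the largest $C_t$. Write its constraints as $a\cdot p\le1$. Thus $a_j=G_{ij}$ for the voltage row of bus $i$, and $a_j=\mathbf 1[j\in F]/c_{F,t}$ for a cut. Define

$$\omega_a(\lambda)=\max\{a\cdot p:\ p\in\mathcal P,\ \ p_j=0\text{ unless }\lambda\le a_j\le M\lambda\},$$

$$W=\max_a\int_0^\infty\omega_a(\lambda)\,\frac{d\lambda}{\lambda}. \tag{1}$$

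Roughly, $\omega_a(\lambda)$ is the share of constraint $a$ that can be filled by customers who consume $\lambda$ units of it per unit of utility. The integrand is a step function, so $W$ is computed by at most $2d$ linear programs per row.

### B. Prices

For a load vector $p$, define

$$\pi_i(p)=\sum_jG_{ij}\,p_j\,e^{(Gp)_j},\qquad \nu_{i,t}(p)=\max_{F\ni i}\Big\lfloor \frac{p(F)}{c_{F,t}}\Big\rfloor,\qquad\psi_{i,t}(p)=2^{\nu_{i,t}(p)}-1 .$$

All three are nondecreasing in $p$. For a set $X$ of customers, let $p^{X,t}_i$ be the sum of $s_k$ over its members at bus $i$ that are active at $t$.

The algorithm maintains a *shortlist* $A$, and quotes customer $k$ the price

$$P_k=s_k\sum_{t\in T_k}\Big(\pi_{\ell(k)}(p^{A,t})+\psi_{\ell(k),t}(p^{A,t})\Big). \tag{2}$$

The customer joins $A$ if $u_k\ge P_k$. The shortlist is deterministic and may overload the network. Only part of it is served.

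### C. Rounding and Correction

Suppose that $\beta_k\le1/2$ and $s_k\le Bs^*/2$ for all $k$, where $B\ge1$ is a known power of two. The NBA is the case $B=1$.

Put $\sigma_g=2^{-g}s^*$. Customer $k$ has *class* $g\in\mathbb Z$ if $\sigma_g/2<s_k\le\sigma_g$. The classes form $2+\log_2B$ *groups*: the odd $g\ge1$, the even $g\ge1$, and each class with $1-\log_2B\le g\le0$ on its own.

Shortlisted customers are *marked* independently with probability $q=10^{-6}/W$. For a set $Q$ of customers, let $Q_t$ be its members active at $t$. In round $k$, a set $Q\subseteq A\cap\{1,\dots,k\}$ is *$r$-crowded* if, for some $t\ge t_k$, more than $3q|Q_t|+r$ members of $Q_t$ are marked. We use the allowances $r_m=\max\{m-7,0\}$.

For $j\in A$ of class $g$, let $N^k_m(j)$ be the set of shortlisted class-$g$ customers $l\le k$, $l\ne j$, with

$$2^{-m-1}<\sigma_gG_{\ell(j)\ell(l)}\le2^{-m}.$$

The *rank* of a line cut is $b(F)=\lfloor\log_2(c_F/s^*)\rfloor\ge0$. A line cut is *leading* if no line cut strictly containing it has the same rank.

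A customer $k$ of class $g$ is *blocked* if any of the following holds.

- **(T1)** For some $m$, the set $N^k_m(k)$ is $r_m$-crowded.
- **(T2)** For some $m$ and some marked $j\in N^k_m(k)$ active at $t_k$, the set $N^k_m(j)$ is $r_m$-crowded.
- **(T3)** For some leading cut $F\ni\ell(k)$, the earlier shortlisted class-$g$ customers in $F$ form an $r_{g+b(F)}$-crowded set.
- **(T4)** The earlier shortlisted class-$g$ customers form a $0$-crowded set.

> **Algorithm 1:** $\mathtt{Online}$
>
> *Initialization.* Set $A\leftarrow\emptyset$. Choose a group $\mathcal H$ uniformly at random.
>
> *On arrival of customer $k$:*
> 1. Quote the price (2). If $u_k<P_k$, reject $k$ and end the round.
> 2. Add $k$ to $A$, and mark it with probability $q$.
> 3. Serve $k$ if it is marked, its class is in $\mathcal H$, and it is not blocked. Otherwise reject it.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $t_1\le t_2\le\cdots$, and that $\beta_k\le1/2$ and $s_k\le Bs^*/2$ for all $k$. Then $\mathtt{Online}$ always outputs a feasible set, and*

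$$\mathtt{CR}(\mathtt{Online})=\Omega\Big(\frac1{\gamma W(1+\log B)}\Big)$$

*with an absolute constant. Under the NBA the ratio is $\Omega(1/(\gamma W))$.*

For small demands no rounding is needed. Let $\mathtt{Price}$ be the algorithm that multiplies every $s_k$ and $u_k$ by $10W$, forms the shortlist, and serves all of it.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\beta_k\le1/(20W)$ for all $k$. Then, in any arrival order, $\mathtt{Price}$ outputs a feasible set and $\mathtt{CR}(\mathtt{Price})\ge1/(1+100\gamma W)$.*

Both algorithms use $u_k$ only through its comparison with a quote, which the customer can make privately. If served customers pay the quote, then answering truthfully is optimal for each customer. All proofs are in the appendix.

## V. Limits of Online Algorithms

**Theorem 3.** *Fix any network and parameters as in Assumptions 1–3, with $C_t$ constant and at least one admissible demand angle. Every randomized online algorithm has $\mathtt{CR}\le3\gamma/W$ on this network. This holds even if demands are arbitrarily small and all start in the first slot.*

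Hence, under the NBA with arrivals in order of start time, and for fixed $\varphi$ and $\delta$, the optimal competitive ratio of each such network is $\Theta(1/W)$.

Both parts of Assumption 1 are needed for this conclusion.

**Theorem 4.** *Fix $\delta$, let $T_{\max}=1$ and $u_k=s_k$, and let demands be real and arbitrarily small.*

*(a) On a triangle of unit resistors with one rated line, the best competitive ratio tends to zero with the rating.*

*(b) For every $\eta\in(0,\pi/2)$ there are arbitrarily large unrated networks, with all impedance angles in $[0,\eta]$, on which every online algorithm has $\mathtt{CR}\le e^{-\Omega(d)}$. The constant depends on $\eta$ and $\delta$. On these networks formula (1) gives $W\le d\ln2$.*

## VI. Evaluation of the Invariant

Let $w_0=\sum_{j\sim0}w_{0j}$ and $\kappa=w_0\max_iG_{ii}$. Regard each line as a resistor of value $|z_e|$. Then $\kappa$ is the largest effective resistance to the source, divided by the parallel resistance of the lines at the source.

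**Proposition 1.**

*(a) $\ln M\le W\le\min\{1+\ln(\kappa M),\ d\ln M\}$.*

*(b) Suppose there are only voltage limits. For the row $a$ of bus $i$, $\omega_a(\lambda)$ is the probability that the random walk from $i$ with conductances $w_e$ visits $\{j:\lambda\le G_{ij}\le M\lambda\}$ before the source.*

*(c) Suppose in addition that the network is radial. Let $R_1<R_2<\cdots$ be the cumulative sums of $|z_e|$ along a path from the source. Then*

$$W=\ln M+\max_{\text{paths}}\ \sum_{h\ge2}\min\Big\{\ln M,\ \ln\frac{R_h}{R_{h-1}}\Big\}.$$

For example, consider voltage limits alone. A path of $d$ equal lines has $W=\ln(dM)$, so the upper bound $1+\ln(\kappa M)$ is tight up to its additive constant. A transformer feeding any number of single-line laterals has $W\le2\ln M$.

## VII. Conclusion

Under the stated assumptions, the number $W$ determines the cost of online decisions on each radial or homogeneously meshed AC network up to a constant factor. The matching upper and lower bounds differ by $O(\gamma^2)$. The absolute constant in Theorem 1 is very small and has not been optimized, and no simulations are reported. It remains open whether the factor $1+\log B$ is necessary. Shunts, unbalanced phases and generation at customer buses are not covered.

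## Appendix

### A. Potentials and Linear Relaxation

**Lemma 1 (Domination).** *Let $x,p\ge0$ and $c\ge0$. If $Gx\le Gp+c$ on the support of $x$, then the same inequality holds at every bus.*

*Proof.* Let $f=Gp+c-Gx$ and $f_0=c$. At a bus $i\neq0$ outside the support of $x$, we have $\sum_jw_{ij}(f_i-f_j)=p_i\ge0$. A negative minimum of $f$ can occur only at such a bus, and is then shared by all its neighbors. By connectivity it spreads to the support of $x$ or to bus $0$, a contradiction. ∎

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. If $p^{X,t}\in\mathcal P_t$ for all $t$, then $X$ is feasible. If $X$ is feasible, then $p^{X,t}\in\gamma\mathcal P_t$ for all $t$.*

*Proof.* Fix $t$ and write $p=p^{X,t}$. Let $\hat S_j$ be the total complex demand at bus $j$, so that $|\hat S_j|\le p_j$.

Decompose the graph into blocks, that is, bridges and maximal 2-connected subgraphs. By Assumption 1, the lines of a block $\mathcal B$ share an angle $\phi_{\mathcal B}$. Let $i_{\mathcal B}$ be the bus of $\mathcal B$ nearest to $i$. Let $G^{\mathcal B}_{ij}\ge0$ be the Green function of $\mathcal B$ grounded at $0_{\mathcal B}$, evaluated at $(i_{\mathcal B},j_{\mathcal B})$. It is zero if either argument is $0_{\mathcal B}$.

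A current withdrawn at $j$ enters $\mathcal B$ at $0_{\mathcal B}$ and leaves at $j_{\mathcal B}$. Voltage drops add over the blocks. Hence $G=\sum_{\mathcal B}G^{\mathcal B}$, and withdrawals $J$ produce the voltages $V=1-ZJ$, where

$$Z=D\sum_{\mathcal B}e^{\mathrm i\phi_{\mathcal B}}G^{\mathcal B},\qquad|Z_{ij}|\le DG_{ij}.$$

*Sufficiency.* Let $p\in\mathcal P_t$. On the polydisc $\{|V_j-1|\le\delta\ \forall j\}$, put $J_j=\overline{\hat S_j/V_j}$. Then $|J_j|\le p_j/(1-\delta)$, so $|(ZJ)_i|\le D/(1-\delta)=\delta$. By Brouwer's theorem the map $V\mapsto1-ZJ$ has a fixed point, which solves the power flow equations. The current entering a cut $F$ has modulus at most $p(F)/(1-\delta)$, so all limits hold.

*Necessity.* Take a feasible solution and put $v_i=|V_i|^2$. Let $x\ne0_{\mathcal B}$ be a bus of $\mathcal B$. The power that the lines of $\mathcal B$ deliver to $x$ is

$$\sum_{y\sim x,\ y\in\mathcal B}V_x\,\overline{(V_y-V_x)/z_{xy}} .$$

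It equals the demand of the buses $j$ with $j_{\mathcal B}=x$, plus the losses $z_e|I_e|^2$ on the lines among them.

Multiply by $e^{-\mathrm i\phi_{\mathcal B}}$ and take real parts. The losses contribute nonnegatively, and each demand contributes at least $s_k\cos\varphi$. Since $\operatorname{Re}(V_x\overline{V_y})-v_x\le(v_y-v_x)/2$, we get

$$\sum_{y\sim x,\ y\in\mathcal B}w_{xy}(v_y-v_x)\ge2D\cos\varphi\sum_{j:\,j_{\mathcal B}=x}p_j .$$

Applying the nonnegative Green function of $\mathcal B$ gives $v_{0_{\mathcal B}}-v_{i_{\mathcal B}}\ge2D\cos\varphi\,(G^{\mathcal B}p)_i$. Summing over blocks,

$$2\delta\ge1-v_i\ge2D\cos\varphi\,(Gp)_i .$$

Thus $Gp\le\gamma$ and $|V_i|\le1$.

The power entering a cut $F$ therefore has modulus at most $c_{F,t}/(1-\delta)$. It consists of demands and losses, so its component along the direction of any line impedance is at least $p(F)\cos\varphi$. Hence $p(F)\le\gamma c_{F,t}$. ∎

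### B. Pricing Schema

This subsection assumes only that $\beta_k\le1/2$ and $s_k|T_k|\le u_k\le s_kM/2$. The arrival order is arbitrary. Define the potential

$$\Phi(p)=\sum_jp_je^{(Gp)_j},$$

and let $\mathbf 1_i$ be the $i$-th unit vector. We prove three claims.

- **(A1)** If $sG_{ii}\le1/2$, then $\Phi(p+s\mathbf 1_i)-\Phi(p)\le s\,(2+3\pi_i(p))$.
- **(A2)** If $p^{O,t}\in\alpha\mathcal P_t$ for all $t$, then $u(O)\le(1+10\alpha)\,u(A)$.
- **(A3)** $p^{A,t}\in10W\,\mathcal P_t$ for all $t$.

***Proof of* (A1).** Let $U=Gp$ and $U_0=0$. Convexity gives $e^{U_i}-e^{U_j}\le e^{U_i}(U_i-U_j)$. Therefore $(L(e^U-1))_i\le p_ie^{U_i}$ at every bus. Applying $G\ge0$ yields

$$e^{U_i}\le1+\pi_i(p).$$

For $0\le x\le1/2$ we have $e^x\le1.65$ and $e^x-1\le1.3x$. The increase of $\Phi$ is thus

$$se^{U_i+sG_{ii}}+\sum_jp_je^{U_j}(e^{sG_{ij}}-1)\le1.65s(1+\pi_i)+1.3s\pi_i\le s(2+3\pi_i).\qquad∎$$

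***Proof of* (A2).** For $k\in A$, let $\pi^k_t,\nu^k_t,\psi^k_t$ be the values at bus $\ell(k)$ and slot $t$ when $k$ arrived. Prices only increase. Hence, with $A$ the final shortlist,

$$u(O\setminus A)\le\sum_t\sum_ip_i^{O,t}\big(\pi_i(p^{A,t})+\psi_{i,t}(p^{A,t})\big). \tag{3}$$

Fix $t$, and write $p=p^{A,t}$ and $o=p^{O,t}$. By the symmetry of $G$ and (A1),

$$\sum_io_i\pi_i(p)=\sum_j(Go)_j\,p_je^{(Gp)_j}\le\alpha\Phi(p)\le\alpha\sum_{k\in A_t}s_k(2+3\pi^k_t). \tag{4}$$

For $n\ge1$, the set $\{i:\nu_{i,t}(p)\ge n\}$ is a disjoint union of cuts $F$ with $p(F)\ge nc_{F,t}$. In such a cut, the members of $A_t$ that arrived while its load was below $(n-2)c_{F,t}$ have total size at most $(n-1)c_{F,t}$. The others have total size at least $c_{F,t}$, and each has $\nu^k_t\ge n-2$.

Since $o(F)\le\alpha c_{F,t}$ and $\psi=\sum_{n=1}^{\nu}2^{n-1}$, it follows that

$$\sum_io_i\psi_{i,t}(p)\le\alpha\sum_{n\ge1}2^{n-1}\sum_{k\in A_t:\ \nu^k_t\ge n-2}s_k\le4\alpha\sum_{k\in A_t}s_k(1+\psi^k_t). \tag{5}$$

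Substituting (4) and (5) into (3),

$$u(O\setminus A)\le\alpha\sum_{k\in A}\big(6s_k|T_k|+4P_k\big)\le10\alpha\,u(A).\qquad∎$$

***Proof of* (A3).** Fix $t$ and let $p=p^{A,t}$. Every $k\in A_t$ satisfies $\pi^k_t,\psi^k_t\le u_k/s_k\le M/2$. In particular $2^{\nu^k_t}\le M$. Considering the last arrival in a cut $F$ gives

$$p(F)\le(\log_2M+\tfrac32)\,c_{F,t}\le5\ln M\cdot c_{F,t}. \tag{6}$$

Since $W\ge\ln M$ by Proposition 1(a), this proves the claim for cuts.

Now fix a bus $i$, with voltage row $a$, and fix $\lambda>0$. Let $p'$ be the restriction of $p$ to the buses $j$ with $\lambda\le G_{ij}\le M\lambda$. Build $p'$ by adding its customers in arrival order. By monotonicity, each meets a value of $\pi$ no larger than the one it met in the actual run. So (A1) gives

$$\Phi(p')\le(2+\tfrac32M)\|p'\|_1\le\tfrac52M\|p'\|_1 .$$

Since $\lambda\|p'\|_1\le(Gp')_i$, we obtain

$$\sum_jG_{ij}\,p'_j\,e^{(Gp')_j}\le M\lambda\,\Phi(p')\le\tfrac52M^2\,(Gp')_i .$$

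Thus the buses with $e^{(Gp')_j}>5M^2$ contribute at most half of $(Gp')_i$. Delete their loads, and call the remainder $p''$.

On the support of $p''$ we have $Gp''\le\ln(5M^2)\le5\ln M$. By Lemma 1 this holds at every bus. Together with (6), it shows that $p''/(5\ln M)\in\mathcal P$. By the definition of $\omega_a$,

$$\sum_{j:\ \lambda\le G_{ij}\le M\lambda}G_{ij}p_j=(Gp')_i\le2(Gp'')_i\le10\ln M\cdot\omega_a(\lambda).$$

Integrate against $d\lambda/\lambda$. The left side becomes $\ln M\cdot(Gp)_i$, and the right side is at most $10W\ln M$. Hence $(Gp)_i\le10W$. ∎

### C. Proof of Theorem 1

Write $g^+=\max\{g,0\}$. The set $N^k_m(j)$ is empty unless $m\ge g^+$. Indeed, $\sigma_gG_{\ell(j)\ell(l)}$ is at most $2^{-g}$, and also at most $2s_jG_{\ell(j)\ell(j)}\le1$. Similarly, $g+b(F)\ge g^+$ for every line cut $F$ containing a class-$g$ customer, because $\sigma_g<c_F$.

Put

$$\bar\beta_g=\min\{2^{-g},\tfrac12\},\qquad\epsilon_g=\sum_{m\ge g^+}2^{-m}r_m .$$

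A class-$g$ customer has usage at most $\bar\beta_g$. We have $\sum_{g\ge1}\epsilon_g=\sum_mm2^{-m}r_m=20/128$, and $\epsilon_g=1/64$ for $g\le0$. So every group satisfies

$$\sum_{g\in\mathcal H}(\bar\beta_g+\epsilon_g)\le\tfrac23+\tfrac16=\tfrac56 . \tag{7}$$

Fix a slot $t$. Let $x^g$ and $p^g$ be the served and shortlisted loads of class $g$ in that slot.

**Voltage constraints.** Let $j$ be a served class-$g$ customer active at $t$. Write $N_m(j)$ for $N_m^k(j)$ after the last round. Let $k$ be the last arrival among $j$ and the served members of $N_m(j)_t$.

If $k=j$, then (T1) did not block $k$. If $k>j$, then $j$ is marked, belongs to $N^k_m(k)$, and is active at $t_k$, since $t_j\le t_k\le t$. In that case (T2) did not block $k$. Either way, $N^k_m(j)$ was not $r_m$-crowded in round $k$. So at most $3q|N_m(j)_t|+r_m$ members of $N_m(j)_t$ are served.

Each $l\in N_m(j)$ satisfies $2^{-m-2}<s_lG_{\ell(j)\ell(l)}\le2^{-m}$. Summing over $m$ and adding the contribution of $j$ itself,

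$$(Gx^g)_{\ell(j)}\le\bar\beta_g+\epsilon_g+12q\,(Gp^g)_{\ell(j)} .$$

This holds on the support of $x^g$, and hence at every bus by Lemma 1. Sum over $g\in\mathcal H$. By (7) and (A3), the served load $x$ satisfies $Gx\le\frac56+120qW<1$.

**Cut constraints.** A line cut $F$ lies in a leading cut $\hat F$ of the same rank, and $c_{\hat F}<2c_F$. Apply (T3) for $\hat F$ to the last served class-$g$ customer in $F$ that is active at $t$. With $m=g+b(F)$ we have $\sigma_g\le2^{-m}c_F$, so

$$x^g(F)\le(\bar\beta_g+\epsilon_g)\,c_F+6q\,p^g(\hat F).$$

By (7) and (A3), $x(F)\le(\frac56+120qW)c_F<c_F$.

For the generation cut, (T4) gives $x^g(F)\le\bar\beta_gc_{F,t}+6q\,p^g(F)$ in the same way, with the same conclusion. Thus the served load is safe, and Lemma 2 shows that the output is feasible.

**Probability of service.** Fix $k\in A$, of class $g$, and condition on $k$ being marked. By (A3) at slot $t_k$, at most $40W2^m$ members of $N_m^k(k)$ are active at $t_k$.

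The same bound holds for the set in (T3), with $m=g+b(F)$, because each of its members uses more than $2^{-m-2}$ of $c_F$. The leading cuts containing $\ell(k)$ have distinct ranks, so each $m$ occurs at most once in (T3).

By Lemma 3(c) below, level $m$ triggers (T1) with probability at most $40qW2^m4^{1-r_m}$. The same bound holds for (T3).

For (T2), take one of the at most $40W2^m$ candidates $j$. It is marked with probability $q$, independently of the marks in $N^k_m(j)$. That set contains $k$, so by Lemma 3(b) it is $r_m$-crowded with probability at most $4^{1-r_m}$. This gives the same bound once more.

Finally, (T4) has probability at most $1/3$ by Lemma 3(a). Since $\sum_{m\ge0}2^m4^{-r_m}=383$, the probability that $k$ is blocked is at most

$$3\cdot160\cdot383\,qW+\tfrac13<\tfrac35 .$$

So each shortlisted customer is served with probability at least $\frac25q/(2+\log_2B)$. By Lemma 2 and (A2), $u(A)\ge\mathrm{OPT}/(1+10\gamma)$. The theorem follows. ∎

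**Lemma 3.** *Suppose $t_1\le t_2\le\cdots$. Fix $Q\subseteq A\cap\{1,\dots,k\}$ and $r\ge0$. In round $k$:*

*(a) $Q$ is $0$-crowded with probability at most $1/3$.*

*(b) Given that a specified member of $Q$ is marked, $Q$ is $r$-crowded with probability at most $4^{1-r}$.*

*(c) $Q$ is $r$-crowded with probability at most $q\,|Q_{t_k}|\,4^{1-r}$.*

*Proof.* Every member of $Q$ starts by slot $t_k$. If $Q$ is listed by decreasing final slot, the sets $Q_t$ with $t\ge t_k$ are therefore prefixes of the list. Let $Y_n$ count the marks among the first $n$ members.

The averages $Y_n/n$ form a reversed martingale with mean $q$. Doob's maximal inequality gives $\Pr[\max_nY_n/n>3q]\le1/3$, which proves (a).

For (b), remove the specified member from the list. Crowding then requires $Y_n>3qn+r-1$ for some $n\ge0$. At such an $n$ we have $4^{Y_n}e^{-3qn}>4^{r-1}$. The sequence $4^{Y_n}e^{-3qn}$ is a nonnegative supermartingale starting at $1$, since $1+3q\le e^{3q}$. The maximal inequality proves (b).

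Crowding requires a marked member of $Q_{t_k}$. So (c) follows from (b) by a union bound. ∎

### D. Proofs of Theorems 2 and 3

***Proof of Theorem 2.*** After scaling by $10W$, all usages are at most $1/2$ and the ratios $u_k/s_k$ are unchanged. By (A3), the scaled shortlist has loads in $10W\mathcal P_t$. The true loads are therefore safe, and the output is feasible by Lemma 2.

By the same lemma, the scaled optimum has loads in $10\gamma W\mathcal P_t$. Apply (A2) with $\alpha=10\gamma W$. ∎

***Proof of Theorem 3.*** Let $a$ attain the maximum in (1). Averaging over $\lambda_0\in[1,2]$ with respect to $d\lambda_0/\lambda_0$, we can choose $\lambda_n=\lambda_02^{-n}$, $n\in\mathbb Z$, so that

$$\sum_n\omega_a(\lambda_n)\ge W/\ln2 .$$

Only finitely many terms are nonzero. The input has one phase for each of them, in order of increasing $n$.

For phase $n$, take a vector $p$ attaining $\omega_a(\lambda_n)$. At each bus $j$ in its support, put $\xi=a_j/\lambda_n\in[1,M]$. Choose the duration and utility rate

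$$\tau=\min\{T_{\max},\lfloor\xi\rfloor\},\qquad\rho=\min\{\rho^{\max},\xi/\tau\}.$$

Then $1\le\rho\le\rho^{\max}$ and $\xi/2\le\rho\tau\le\xi$. Split $p_j$ into small demands with an admissible angle, interval $\{1,\dots,\tau\}$ and utility $u_k=\rho\tau s_k$.

By Lemma 2, the phase is feasible on its own. Its utility is at least $\omega_a(\lambda_n)/(2\lambda_n)$. Each of its customers satisfies $\lambda_nu_k\le a_{\ell(k)}s_k$.

Consider an algorithm with competitive ratio $c$, and let $y_n$ be its expected utility from phase $n$. Lemma 2, applied to row $a$ in the first slot, gives $\sum_n\lambda_ny_n\le\gamma$. The input may end after any phase, so

$$\sum_{n'\le n}y_{n'}\ge c\,\frac{\omega_a(\lambda_n)}{2\lambda_n}.$$

Multiply by $\lambda_n$ and sum over the phases:

$$\frac{cW}{2\ln2}\le\sum_{n'}y_{n'}\sum_{n\ge n'}\lambda_n\le2\sum_{n'}\lambda_{n'}y_{n'}\le2\gamma .$$

Hence $c\le4\gamma\ln2/W<3\gamma/W$. ∎

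### E. Proof of Proposition 1

(a) Fix a bus $j$ and a row $a$ with the largest $a_j$. Then $\mathbf 1_j/a_j\in\mathcal P$, so $\omega_a=1$ on $[a_j/M,a_j]$. This gives $W\ge\ln M$.

For any row, $\omega_a\le1$, and $\omega_a$ vanishes outside the intervals $[a_j/M,a_j]$. So the integral is at most $\ln M$ for a cut, and at most $d\ln M$ for a voltage row.

Conservation of current gives $\|p\|_1=\sum_{j\sim0}w_{0j}(Gp)_j$. Thus $\|p\|_1\le w_0$ on $\mathcal P$. Taking $p=\mathbf 1_i$ also shows that $w_0G_{ii}\ge1$. For the row of bus $i$, we therefore have $\omega_a(\lambda)\le\min\{1,M\lambda w_0\}$, and $\omega_a(\lambda)=0$ for $\lambda>G_{ii}$. The integral is at most $1+\ln(Mw_0G_{ii})$.

(b) Let $h_j$ be the stated hitting probability for a walk from $j$. The vector $p=Lh$ is nonnegative and supported on the target set, and $Gp=h\le1$. Any other safe load $p'$ on that set has $Gp'\le1=h$ on its support, and hence everywhere by Lemma 1. So $\omega_a(\lambda)=h_i$.

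(c) On a tree, $DG_{ij}$ is the sum of $|z_e|$ over the common part of the paths from the source to $i$ and $j$. If the target set in (b) is nonempty, it therefore contains a bus on the path to $i$. The walk must visit that bus before the source. So $\omega_a$ is the indicator of the union of the intervals $[R_h/(DM),R_h/D]$ along this path. The logarithmic length of that union is the stated expression. ∎

### F. Proof of Theorem 4

Join two buses $1$ and $2$ to the source by unit resistors. Join them to each other by a *coupler*, a subnetwork with no demands that does not touch the source. There is no generation limit.

The input consists of real demands of total size $D$ at bus $1$, followed by the same at bus $2$. Serving everything is feasible, with voltage $1-\delta$ at every bus other than the source. So $\mathrm{OPT}=2D$.

In any feasible state, let $I$ be the current through the coupler from bus $1$ to bus $2$. The served demands are

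$$\hat S_1=V_1-|V_1|^2-V_1\bar I,\qquad\hat S_2=V_2-|V_2|^2+V_2\bar I .$$

Since all voltages have modulus at most $2$,

$$|\hat S_1-\hat S_2|\le5|V_1-V_2|+4|I|. \tag{8}$$

Suppose the right side is at most $\varepsilon$ in every feasible state. The input might end after its first half, so an online algorithm serves at most $\varepsilon$ at bus $1$. It can then serve at most $2\varepsilon$ at bus $2$. Hence $\mathtt{CR}\le3\varepsilon/(2D)$.

(a) Let the coupler be a unit resistor with rating $C$. Then $\varepsilon=9C$ suffices.

(b) Choose an integer $N$ with $\theta=2\pi/N\le\eta$. A *stage* has input terminals $y,y'$ and new buses $x_1,\dots,x_N$. Put $x_0=y'$. Join $x_n$ to $x_{n-1}$ by the impedance $K^ne^{\mathrm i\theta}$, and to $y$ by the impedance $K^n$. The output terminals are $x_N,y'$.

Multiply Kirchhoff's equation at $x_n$ by $K^n$ and let $K\to\infty$. The equations converge to the nonsingular triangular system

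$$V_{x_n}-V_y=\zeta\,(V_{x_{n-1}}-V_y),\qquad\zeta=\frac1{1+e^{\mathrm i\theta}} .$$

Since $\arg\zeta=-\pi/N$, the limiting gain is

$$\frac{V_{x_N}-V_{y'}}{V_y-V_{y'}}=1-\zeta^N=1+|\zeta|^N>1 .$$

Fix $K$ so large that the system is nonsingular and the gain has modulus greater than one. By continuity there are constants $\mu>1$ and $Y_0,Y_1>0$ with the following property. If an admittance of modulus at most $Y_0$ is placed across the output, then the gain has modulus at least $\mu$, and the input admittance has modulus at most $Y_1$.

Let $K'\ge\max\{1,Y_1/Y_0\}$. The coupler is a cascade of stages $0,\dots,H-1$, with input terminals $1,2$. The impedances of stage $h$ are multiplied by $(K')^h$, and the last output is left open.

By backward induction, stage $h$ together with its successors has input admittance of modulus at most $Y_1(K')^{-h}$. Each stage therefore has gain of modulus at least $\mu$.

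In a feasible state, the voltage across the last output has modulus at most $4$. Hence

$$|V_1-V_2|\le4\mu^{-H},\qquad|I|\le4Y_1\mu^{-H}.$$

By (8) we may take $\varepsilon=O(\mu^{-H})$. Since $d=2+NH$, this gives $\mathtt{CR}\le e^{-\Omega(d)}$. Finally, $M=2$, and the proof of Proposition 1(a) does not use impedance angles, so $W\le d\ln2$. ∎
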